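# An Analysis of Label Order and Ensembling in Classifier Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier chains predict the labels of an instance greedily, one after the other, which can cause a high regret even when all conditional probabilities are exact. Two standard remedies are to optimize the label order and to vote over many orders. In this paper, we determine what these remedies can guarantee. As a main result, we show that neither protects the Hamming loss as long as the orders do not depend on the instance: there are problems with $m$ labels and Bayes risk at most $m^{-1/20}$ on which every order, and every ensemble of orders, gets almost all labels wrong. A random order nevertheless reduces the worst-case ratio to the Bayes risk from $\Theta(m)$ to $O(m^{0.28})$. If the order may depend on the instance, a rule based on label covariances reduces this ratio to 3. For the subset 0/1 loss, in contrast, the worst-case regret under the best order is exactly $1/2-1/m$. These results answer a question of Dembczyński, Waegeman and Hüllermeier (2012).

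## 1 INTRODUCTION

A classifier chain (CC) [11] reduces multi-label classification to a sequence of binary problems, each of which receives the earlier predictions as inputs. Its output depends on the order of the labels, and much of the literature surveyed in [12] deals with this dependence. Ensembles of classifier chains (ECC) vote over random orders [11]. Other methods search for a good order [6, 7], or choose a new one for each instance [8, 14].

The probabilistic view of chaining goes back to [1]. Dembczyński, Waegeman and Hüllermeier [3] used it to isolate the error caused by greedy inference. For a prescribed order and exact conditional probabilities, they found a worst-case regret of $1/2-2^{-m}$ for the subset 0/1 loss, and one tending to 1 for the Hamming loss. They concluded that CC is better suited to the former loss. They also stated, omitting the proof, that reordering cannot always remove the regret. Whether an optimized order lowers the worst case was left open, as was the effect of ensembling.

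To our knowledge, both questions have remained open. Later theory on ordering concerns generalization bounds [7], the specification of logistic chains [13], or sampling from inexact masked diffusion models [15]. Work on inference has mostly replaced the greedy step by a wider search [3, 6, 10].

In this paper, we analyze both remedies in the setting of [3]. The answers, summarized in Table 1, depend on whether the order is *static* (shared by all instances) or *dynamic* (chosen per instance). With dynamic orders, the comparison between the two losses made in [3] is reversed.

**Table 1.** Worst cases for greedy inference with exact conditional probabilities. The second row also applies to majority votes over such orders.

| Order | Subset 0/1 regret | Hamming regret | Hamming risk / Bayes risk |
|---|---|---|---|
| prescribed | $\frac12-2^{-m}$ [3] | $\to1$ [3] | $\Theta(m)$ |
| best static, or uniformly random | $\to\frac12$ | $\to1$ | $\Omega(m^{0.05})$ and $O(m^{0.28})$ |
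| best dynamic | $\frac12-\frac1m$ | in $[\frac16,\frac14]$ | in $[2-\frac2m,\,3]$ |

After introducing the setting in Section 2, we treat static orders and ensembles in Section 3. Section 4 deals with dynamic orders, first for the Hamming loss and then for the subset 0/1 loss.

## 2 GREEDY CHAINS AND THEIR REGRET

An instance $x\in\mathcal X$ has a random label vector $Y\in\{0,1\}^m$, where $m\ge2$. When $x$ is fixed, $P$ denotes the conditional distribution of $Y$. We write $d$ for the Hamming distance, $|y|$ for the number of ones in $y$, and $e_i$ for the $i$-th unit vector.

### 2.1 Loss Functions

The subset 0/1 loss is minimized by a joint mode of $P$, and the Hamming loss $d/m$ by a vector $h^*$ of marginal modes [2]. Let $q_i=P(Y_i\ne h_i^*)\le1/2$ and $D=\sum_iq_i$. The regrets of a prediction $y$ are

$$r_s(y)=\max_{y'}P(y')-P(y),\qquad r_H(y)=\frac1m\sum_{i:\,y_i\ne h_i^*}(1-2q_i).\tag{1}$$

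The Bayes risk for the Hamming loss, denoted by $R^*$, is the average of $D/m$ over instances.

### 2.2 Orders and Ensembles

Given values for some labels, the *decision* of a remaining label is its more probable value conditional on them. Ties are broken by an arbitrary fixed rule, and $h^*$ is taken to be the vector of initial decisions. To *fix* a label means to set it to its current decision. The chain with order $\pi$ fixes the labels in this order and returns a vector $g_\pi$. We shall use the following immediate fact.

**Majority property.** If an assignment to a set of labels has probability above $1/2$, then every chain that starts with these labels produces this assignment.

A static order may depend on the entire data distribution, but not on $x$. A dynamic order may also depend on $x$. Since the chain is deterministic, this covers rules that select the next label from the earlier predictions. An *ensemble* takes a weighted majority vote over several chains, separately for each label.

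For a prescribed order, the Hamming risk is at most $2mR^*$. Indeed, $g_\pi=h^*$ if $D<1/2$, and otherwise the loss is at most $1\le2D$. To see that the order $m$ is attained, let $Y$ be a run of zeros followed by ones, where the run continues with probability $0.6$ at each step. The chain predicts only zeros, with risk at least $1-1.5/m$, whereas $R^*\le1.5/m$.

## 3 STATIC ORDERS AND ENSEMBLES

The last example is tailored to one particular order. We now construct a problem that defeats all static orders at once, and subsequently show that the damage done by a random order is still limited.

### 3.1 A Problem on Which Every Ensemble Fails

The construction is a mixture of increasingly noisy components. The chain first predicts a long run of zeros, and this run moves the posterior from each component to the next noisier one. This is possible because an average of exponentially many random likelihoods first decays like its mean and later decays faster, as in the random energy model [4]. A posterior also favors a bad classifier in [5], where the cause is a misspecified model. Here the model is exact, but it is conditioned on its own predictions.

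**Theorem 1** *For every $\gamma\in(0,1)$ and all sufficiently large $m$, there is a distribution on $\mathcal X\times\{0,1\}^m$, with $\mathcal X$ finite and $R^*\le m^{-1/20}$, under which every static order and every ensemble of static orders has Hamming risk at least $1-\gamma$.*

*Proof:* Let $\alpha=\gamma/4$. We construct a problem in which the expected fraction of ones in $Y$ is at most $m^{-1/20}$, while every static order predicts 0 on an expected fraction of at most $\alpha+o(1)$ of the labels. An ensemble predicts 0 only if half of its weight does, so its expected fraction of zeros is at most $2\alpha+o(1)$. This implies the theorem. Constants below may depend on $\gamma$, but not on $m$.

*Step 1: parameters.* Choose $\theta_0\in(1/4,1/2)$ so close to $1/2$ that, with $\theta_1=1-\theta_0$,

$$\alpha\ln(1/\theta_1)>\ln(\theta_1/\theta_0).\tag{2}$$

For $\theta\in(\theta_0,1/2)$, $\lambda=1-\theta$ and $0<u<1$, define

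$$A(\beta)=-\ln(1-\beta\theta),\qquad V(\beta)=\ln(1-\beta+\beta\lambda^2)+2A(\beta),$$
$$G_u(\beta)=-\tfrac1u\ln(1-\beta+\beta\lambda^u).$$

Divided by $\beta$, these nonnegative functions tend to $\theta$, $\theta^2$ and $(1-\lambda^u)/u$ as $\beta\to0$. Since $3(1-2^{-1/3})-1/32-0.58>0.007$, we can fix $\theta$ close to $1/2$ and small $\eta,\beta_*\in(0,1/2)$ such that

$$G_{1/3}(\beta)-(1+\eta)\left(\tfrac18V(\beta)+A(1.16\beta)\right)\ge0.005\beta\quad\text{for }0<\beta\le\beta_*.\tag{3}$$

Next, we choose densities $\beta_1<\dots<\beta_{K+1}=\theta_0/\theta$, integers $0=t_0<t_1<\dots<t_K$, and exponents $u_k$ bounded away from zero, such that for a constant $c_0>0$ and all $k\le K$,

$$G_{u_k}(\beta_k)-(1+\eta)\left(\Big(\frac1{u_k}-1\Big)\frac{t_{k-1}}{t_k}V(\beta_k)+A(\beta_{k+1})\right)\ge c_0\beta_k.\tag{4}$$

Let $L$ be the least integer with $\beta_*1.16^{-L}\le m^{-1/20}$, and put $\beta_k=\beta_*1.16^{k-L-1}$ for $k\le L+1$. For $1\le k\le L$, put $u_k=1/3$ and $t_k=16^{k-1}\lceil(\ln m)^2/\beta_1\rceil$. For these $k$, (4) follows from (3).

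For the remaining indices, note that $G_u(\beta)\to\beta\ln(1/\lambda)$ as $u\to0$. This linear function agrees with the strictly convex function $A$ at 0 and 1, so it exceeds $A$ by a positive constant on $[\beta_*,\theta_0/\theta]$. Hence a fixed finite sequence with $A(\beta_{k+1})<\beta_k\ln(1/\lambda)$ leads from $\beta_{L+1}=\beta_*$ to $\theta_0/\theta$. Along this sequence, (4) holds if $u_k$ is a small constant, $t_k/t_{k-1}\ge16$ is a large constant integer, and $\eta$ is small enough. Decreasing $\eta$ preserves (3).

Put $t_k'=\lceil(1+\eta)t_k\rceil$ and $T=t_K'$. Then $t_k'\le t_{k+1}$ for $k<K$. Since $\ln(16\cdot1.16)/\ln1.16<19.7$, we have

$$K=O(\ln m),\qquad T=O(m^{0.99}),\qquad\beta_kt_k\ge(\ln m)^2\quad(1\le k\le K).$$

*Step 2: the distribution.* A random set of density $\beta$ contains each label independently with probability $\beta$. The instance $x$ is a list of independent random sets:

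- for each $k\le K$, there are $N_k=\lceil m\exp(V(\beta_k)t'_{k-1})\rceil$ *soft* sets of density $\beta_k$;
- for each $k\le K$, there are $N=\lceil m^{1+\eta/2}\rceil$ *hard* sets of density $\kappa_k$, where $(1-\kappa_k)^{t_k}=1/m$;
- there is one set of *marked* labels, of density $1-\alpha$.

Given $x$, the vector $Y$ follows a mixture of $K+2$ components.

- Component $k\le K$ picks one of its soft sets and one of its hard sets, uniformly and independently. Labels in the hard set are 1. The other labels in the soft set are 1 independently with probability $\theta$. All remaining labels are 0.
- In component $K+1$, all labels are 1 independently with probability $\theta_0$.
- In component $K+2$, marked labels are 1 independently with probability $\theta_1$, and the others are 0.

Components $2,\dots,K+1$ have weight $m^{-2}$ each, component $K+2$ has weight $m^{-3}2^{-T}$, and component 1 has the rest. Since $\kappa_k\le(\ln m)/t_k\le\beta_k/\ln m$, the expected fraction of ones is at most $\theta\beta_1+\kappa_1+(K+1)m^{-2}\le m^{-1/20}$.

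The law of $x$ is invariant under permutations of the labels, and the argument below holds for any tie-breaking. It thus suffices to consider the order $1,\dots,m$.

*Step 3: typical instances.* Let $W_k(t)$ be the probability, given $x$, that component $k$ starts with $t$ zeros. For $k\le K$, we have $W_k(t)=F_k(t)S_k(t)/N$. Here $F_k(t)$ is the average of $\lambda^{|B\cap\{1,\dots,t\}|}$ over its soft sets $B$, and $S_k(t)$ is the number of its hard sets that avoid $\{1,\dots,t\}$. Put $F_{K+1}(t)=W_{K+1}(t)=e^{-A(\beta_{K+1})t}$ and $\epsilon=(1/2-\theta)/2$. With probability $1-o(1)$, the following hold for all $k\le K$:

- (a) $F_{k+1}(t_k')\ge\frac12\exp(-A(\beta_{k+1})t_k')$;
- (b) $F_k(t_k)\le mN_k^{1/u_k-1}\exp(-G_{u_k}(\beta_k)t_k)$;
- (c) $S_k(t_k)\ge N/(2m)$ and $S_k(t_k')=0$;
- (d) $S_k(t+1)\ge(1-\epsilon)S_k(t)$ for all $t<t_k$.

Indeed, a term in the average $F_k(t)$ has mean $e^{-A(\beta_k)t}$, and its second moment is $e^{V(\beta_k)t}$ times its squared mean. By Chebyshev's inequality, (a) fails with probability at most $4/m$. Subadditivity of $z\mapsto z^u$ gives $\mathbb EF_k(t)^u\le N_k^{1-u}e^{-uG_u(\beta_k)t}$, so (b) fails with probability at most $m^{-u_k}$.

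The binomial variables in (c) have means $N/m\ge m^{\eta/2}$ and at most $2m^{-\eta/2}$, so (c) fails with probability $O(m^{-\eta/2})$. Given $S_k(t)=s\ge N/(2m)$, the next decrement is binomial with parameters $s$ and $\kappa_k\le\epsilon/2$. By Hoeffding's inequality, it exceeds $\epsilon s$ with probability at most $\exp(-\epsilon^2m^{\eta/2}/4)$. As $S_k$ is nonincreasing, a union bound over $k$ and $t$ establishes (a)–(d).

Combining (a)–(c) with (4), we obtain for large $m$

$$\frac{W_k(t_k)}{W_{k+1}(t_k')}\le m^{O(1)}e^{-c_0\beta_kt_k}\le m^{-3}.\tag{5}$$

*Step 4: the first $T$ predictions are 0.* Suppose that (a)–(d) hold and that the first $t<T$ predictions are 0. There are three possibilities for a component $k\le K$.

- If $t<t_k$, it gives the next label the value 1 with probability at most $1-\lambda(1-\epsilon)\le\theta+\epsilon$, by (d).
- If $t_k\le t<t_k'$, its posterior weight is at most $1/m$ times that of component $k+1$, by (5) and the monotonicity of $W_k$ and $W_{k+1}$.
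- If $t\ge t_k'$, its posterior weight is zero, by (c).

Component $K+1$ gives probability $\theta_0<\theta$ to the value 1. Since $W_{K+1}(t)\ge2^{-T}$, component $K+2$ has posterior weight at most $1/m$. The conditional probability of a 1 is therefore at most $\theta+\epsilon+(K+1)/m<1/2$, and the next prediction is 0.

*Step 5: most later predictions are 1.* After $T$ zeros, only components $K+1$ and $K+2$ remain. Let $\Lambda_t$ be the posterior log-odds of the latter after $t$ predictions. Then $\Lambda_T\ge-\ln m-T\ln8$. At an unmarked label, the chain predicts 0 and $\Lambda$ increases by $\ln(1/\theta_1)$. At a marked label, $\Lambda$ decreases by at most $\ln(\theta_1/\theta_0)$, whatever the prediction is.

These lower bounds on the increments are independent and bounded, and by (2) they have a positive constant mean. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $\Lambda_t=\Omega(t)$ for all $t\ge m^{0.995}$. From then on, the chain predicts 1 on every marked label, because $\theta_1>1/2$. Its expected fraction of zeros is thus at most $\alpha+o(1)$. ∎

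In particular, ECC can be wrong on almost every label even if it uses all $m!$ orders, its base classifiers are perfect, and the Bayes risk tends to zero.

### 3.2 A Guarantee for Random Orders

With a prescribed order, a bounded value of $D$ can lead to almost $m$ errors. A random order rules this out.

**Theorem 2** *Let $c=2\ln2\approx1.386$. There is an absolute constant $C_0$ such that, for every $P$ and a uniformly random order $\pi$,*

$$\mathbb E\,d(g_\pi,h^*)\le C_0\,D^{c}\,(\ln em)^{c-1}.\tag{6}$$

*Consequently, a random order, an ensemble of random orders and the best static order all have expected Hamming risk $O(m^{0.28})\,R^*$.*

The proof adapts the exponential-moment argument for posterior concentration (see, e.g., [16]) to data that the chain generates itself.

*Proof:* We use induction on the number of labels, a single label being trivial. If $D<1/2$, then $g_\pi=h^*$. If $D\ge1/2$ and $D>m/32$, then $d\le32D$ gives (6). So let $1/2\le D\le m/32$.

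After $t$ steps, let $W_t$ be the probability of the values fixed so far, and let $P_t$ be the corresponding conditional distribution. Let $z_t$ consist of the fixed values and the current decisions of the other labels, so that $z_0=h^*$ and $z_m=g_\pi$. For $s\le t$, put $a_{s,t}=\mathbb E_{P_t}d(Y,z_s)$ and $D_t=a_{t,t}$. Since $z_t$ is a vector of marginal modes of $P_t$,

$$D_t\le a_{s,t},\qquad d(z_s,z_t)\le2a_{s,t},\qquad\text{and also}\quad a_{0,t}\le D/W_t.\tag{7}$$

Let $n=\lfloor m/(32D)\rfloor\ge m/(64D)$, and let $\mathcal G$ be the event that the $q_i$ of the first $n$ labels sum to at most $1/4$. By Markov's inequality, $\mathcal G$ fails with probability at most $1/8$. On $\mathcal G$, the majority property gives $W_n\ge3/4$. We write $\mathbb E'$ for expectation given $\mathcal G$.

Put $w_s=1/(m-s)$ and $H_t=\sum_{s<t}w_s$. A vector $y$ that agrees with the first $s$ predictions agrees with the next one with probability $1-w_sd(y,z_s)$. Since $(1-a)e^a\le1$, the indicator of agreement up to time $t$, multiplied by $\exp(\sum_{s<t}w_sd(y,z_s))$, is a supermartingale. Averaging over $y\sim P$ and applying Jensen's inequality under $P_t$ gives

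$$\mathbb E\Big[W_t\exp\sum_{s<t}w_sa_{s,t}\Big]\le1.$$

Under $\mathbb E'$, the same expectation is at most $8/7$. Moreover, $-\ln(1-q)\le cq$ on $[0,1/2]$, so for $s\ge n$ the conditional mean of $\ln W_s-\ln W_{s+1}$ is at most $cw_sD_s$. Using Jensen's inequality again and $\ln\frac87+\ln\frac43<1$, we get for $t\ge n$

$$\sum_{s<t}w_s\mathbb E'a_{s,t}\le U_t:=1+c\sum_{n\le s<t}w_s\mathbb E'D_s.\tag{8}$$

By (7) and (8), $\mathbb E'D_t\le U_t/H_t$. Hence $U_{t+1}\le U_t(1+cw_t/H_t)\le U_t(H_{t+1}/H_t)^c$. As $U_n=1$ and $H_n\ge1/(64D)$, it follows that $U_t\le(64DH_t)^c$.

Now let $\Delta_t=\mathbb E'd(z_t,z_0)$ and $\bar\Delta_t=H_t^{-1}\sum_{s<t}w_s\Delta_s$. By (7), $\bar\Delta_n\le8D/3$. The triangle inequality, (7) and (8) give $\Delta_t\le\bar\Delta_t+2U_t/H_t$ for $t\ge n$. Therefore

$$\bar\Delta_{t+1}-\bar\Delta_t=\frac{w_t(\Delta_t-\bar\Delta_t)}{H_{t+1}}\le2(64D)^cw_tH_{t+1}^{c-2}\le2(64D)^c\int_{H_t}^{H_{t+1}}v^{c-2}\,dv.$$

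Let $B=D^c(\ln em)^{c-1}$. Summing over $t$ and using $H_m\le\ln em$ and $D\le2B$, we obtain $\Delta_m\le C_1B$ for an absolute constant $C_1$.

If $\mathcal G$ fails, let $\tau\le n$ be the first step at which the running sum of the $q_i$ exceeds $1/4$. Then $W_{\tau-1}\ge3/4$, so $W_\tau\ge3/8$. By (7), $D_\tau\le8D/3$ and $d(z_\tau,z_0)\le16D/3$. The remaining order is uniform and $(8/3)^c<4$, so the induction hypothesis bounds the conditional mean of $d(g_\pi,z_\tau)$ by $4C_0B$. Altogether,

$$\mathbb E\,d(g_\pi,h^*)\le C_1B+\tfrac18\left(\tfrac{32}3B+4C_0B\right)\le C_0B$$

for $C_0\ge2C_1+3$. This proves (6).

Finally, the expected regret is at most

$$\frac{\min(m,C_0B)}m\le\frac{m^{1-1/c}(C_0B)^{1/c}}m=C_0^{1/c}(m\ln em)^{1-1/c}\,\frac Dm,$$

where $1-1/c<0.279$. Averaging over instances gives the claim for a random order, and hence for the best static order. The distance from a majority vote to $h^*$ is at most twice the average distance of its members, which covers ensembles. ∎

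## 4 DYNAMIC ORDERS

By Theorems 1 and 2, the worst-case price of a static order is polynomial in $m$. For the Hamming loss, this price becomes a constant once the order may depend on the instance.

### 4.1 Hamming Loss

Let $Z_i$ be the indicator of $Y_i=h_i^*$. We want to select the next label so that, on average, no other candidate loses confidence in its marginal mode. Algorithm 1 achieves this by means of a minimum-variance portfolio [9] of the $Z_i$. It uses $O(m^3)$ conditional probabilities and solves at most $m$ convex quadratic programs.

**Algorithm 1** Minimum-variance ordering

```
Q ← P;  A ← {1, ..., m}
loop
    remove from A, and postpone, every j with Q(Z_j = 1) ≤ 1/2
    if A is empty then exit the loop
    a ← a probability vector on A minimizing Var_Q(Σ_i a_i Z_i)
    draw i ∈ A with probability proportional to a_i Q(Z_i = 1)
    append i to the order and remove it from A
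    Q ← Q( · | Z_i = 1)
end loop
append the postponed labels in any order
```

**Theorem 3** *For every $P$, the random order $\pi$ returned by Algorithm 1 satisfies*

$$\Pr\big((g_\pi)_j\ne h_j^*\big)\le2q_j\quad\text{for all }j=1,\dots,m.$$

*Proof:* A label appended inside the loop has $Q(Z_i=1)>1/2$, so the chain sets it to $h_i^*$. Thus $Q$ is the conditional distribution seen by the chain, and only postponed labels can differ from $h^*$.

Consider one iteration and let $Z=\sum_ia_iZ_i$. For $j\in A$, moving $a$ toward the $j$-th vertex of the simplex cannot decrease the variance. Hence $\operatorname{Cov}_Q(Z_j,Z)\ge\operatorname{Var}_Q(Z)\ge0$. The expected value of $Q(Z_j=1)$ after the iteration is therefore

$$\sum_{i\in A}\frac{a_iQ(Z_i=1)}{\mathbb E_QZ}\,Q(Z_j=1\mid Z_i=1)=\frac{\mathbb E_Q[Z_jZ]}{\mathbb E_QZ}\ge Q(Z_j=1).$$

So $Q(Z_j=0)$, stopped when $j$ leaves $A$, is a nonnegative supermartingale that starts at $q_j$. If $j$ is postponed, it ends at a value of at least $1/2$. By Markov's inequality, this has probability at most $2q_j$. ∎

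The proof only uses that a value of probability above $1/2$ is the decision. It therefore applies unchanged to labels from any finite alphabet.

**Corollary 1** *(i) For every problem, some dynamic order has Hamming regret at most $2R^*(1-2R^*)\le1/4$, and thus risk at most $3R^*$.*

*(ii) For every $P$ and $\epsilon>0$, some ensemble of $\lfloor(\ln m)/(8\epsilon^2)\rfloor+1$ chains agrees with $h^*$ on all labels with $q_j\le1/4-\epsilon$.*

*Proof:* By (1) and Theorem 3, each instance has an order with regret at most $\frac1m\sum_j2q_j(1-2q_j)$. Concavity gives (i). For (ii), draw $n$ orders independently with Algorithm 1. By Hoeffding's inequality, the vote fails on a given label of this kind with probability at most $e^{-8\epsilon^2n}$, which is below $1/m$ for the stated $n$. ∎

The constants in (i) are within a factor of about $3/2$ of the best possible. Split the labels into independent blocks of size $n\in\{2,3\}$. In a block, give probability $1/(n+1)+\epsilon$ to each unit vector and the rest to the zero vector. For small $\epsilon$ we have $h^*=0$, but every order predicts 1 on the last label it visits in each block. As $\epsilon\to0$, the regret tends to $1/6$. Similarly, if $P$ is uniform on $e_1,\dots,e_m$, every order has risk $(2-2/m)R^*$.

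One might expect the common rule of fixing the most confident label first to do equally well. In fact, its worst case is almost that of a prescribed order, and much worse than that of a random one.

**Proposition 1** *There are distributions with $R^*\le3(\ln m)^2/m$ on which always fixing the most confident label has Hamming risk $1-o(1)$.*

*Proof:* Let $\delta=(\ln m)^2/m$ and $n=\lceil m/\ln m\rceil$, with $m$ large. With probability $\delta$, let $Y=0^n1^{m-n}$. Otherwise, let the labels be independent, equal to 1 with probability $\delta$ for the first $n$ labels and $2\delta$ for the others. Then $R^*\le3\delta$.

Let $w$ be the posterior weight of the independent component. A free label among the first $n$ decides 0 and has error probability $w\delta$. Every other free label has error probability at least $2w\delta$. Hence the rule starts by setting the first $n$ labels to 0. The odds of the other component are then at least $\delta(1-\delta)^{-n}\ge\delta m>1$. By the majority property, all remaining predictions are 1. ∎

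### 4.2 Subset 0/1 Loss

For the subset 0/1 loss, even the best dynamic order improves only the lower-order term of the bound in [3].

**Theorem 4** *For all $m\ge2$,*

$$\sup_P\ \min_\pi\ r_s(g_\pi)=\frac12-\frac1m.$$

The upper bound requires two lemmas. Let $\mu$ be a nonnegative weight function on $\{0,1\}^n$, with decisions defined as before, and write $\langle f\rangle=\sum_yf(y)\mu(y)$. If label $i$ decides 1, then $\langle1-2y_i\rangle\le0$. We call $\mu$ *$b$-bounded* if every order returns a vector of weight at most $b$, and we call a vector *heavy* if its weight exceeds $b$. Fixing a label yields a face of the cube that is again $b$-bounded.

**Lemma 1** *Let $\mu$ be $b$-bounded. If $n\le2$, no vector is heavy. If $n=3$, only the vector $w$ that disagrees with all three decisions can be heavy, and with $\bar w$ denoting its complement,*

$$3\mu(w)+\sum_{y:\,d(y,w)=1}\mu(y)\le3b+3\mu(\bar w)\le6b.$$

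*Proof:* The case $n\le1$ is clear. For $n=2$, and then for $n=3$, the preceding case shows that no vector agreeing with some decision is heavy. Summing the inequalities for the $n$ decisions gives $\langle n-2d(y,w)\rangle\le0$. For $n=2$, this reads $\mu(w)\le\mu(\bar w)\le b$. For $n=3$, it gives the stated inequality. ∎

**Lemma 2** *If $\mu$ is $b$-bounded, then*

$$\langle1-|y|\rangle\le b\qquad\text{and}\qquad\langle2-|y|\rangle\le(n+2)b.\tag{9}$$

*Proof:* For the first inequality, fix labels that currently decide 0 as long as there are any. This discards only nonpositive terms. The $r$ remaining labels all decide 1. If $r\ge2$, the sum over the remaining face is at most 0. If $r\le1$, it equals $\mu(0)$, which is at most $b$ by Lemma 1.

For the second inequality, let $H$ be the set of labels $i$ for which $e_i$ is heavy, write $a_+=\max(a,0)$, and put

$$\Xi=\sum_{i\in H}(\mu(e_i)-b),\qquad\Gamma=2(\mu(0)-b)+\sum_{i\notin H}(\mu(e_i)-b),\qquad C=\langle(|y|-2)_+\rangle.$$

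The inequality says that $\Xi+\Gamma\le C$. We prove the stronger claim $\Xi+\Gamma_+\le C$ by induction on $n$. For $n\le2$, Lemma 1 gives $\Xi=\Gamma_+=0$.

Let $n\ge3$, and let $I$ and $J$ be the sets of labels that initially decide 0 and 1, respectively. Fixing a label in $I\setminus H$ preserves $\Xi$, does not decrease $\Gamma$ and does not increase $C$, so the claim follows by induction. We may thus assume $I\subseteq H$.

*Case $|J|\ge4$.* Here $\langle2-|y|\rangle\le0$, so $C\ge2\mu(0)+\sum_i\mu(e_i)\ge\Xi+\Gamma_+$.

*Case $|J|\le2$.* Let $k=|I|$. If $k\ge2$, add the induction hypotheses for the faces $y_i=0$ with $i\in I$. Each term of $\Xi$ occurs at least $k-1$ times, and $\Gamma$ is unchanged on every face. A vector with $|y|\ge3$ has a one in $I$, so it occurs at most $k-1$ times. Dividing by $k-1$ proves the claim.

If $k=1$, then $n=3$, say $I=\{1\}$. By Lemma 1, $e_1$ is the only heavy vector, so $\Gamma\le0$. Adding the inequalities for the two decisions in $J$ gives $\mu(e_1)\le\mu(011)+\mu(111)\le b+C$, as required.

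*Case $|J|=3$.* Let $u$ and $v$ count the ones of $y$ in $J$ and in $I$. Put $\phi_1=2-|y|$, and let $\phi_2$ equal 1 on the heavy unit vectors and $-(|y|-2)_+$ elsewhere. It suffices to show that

$$\langle\phi_1\rangle\le5b\qquad\text{and}\qquad\langle\phi_2\rangle\le|H|b,$$

since these give $\Xi+\Gamma\le C$ and $\Xi\le C$. As $\langle1-2u/3\rangle\le0$, we may replace $\phi_\ell$ by $\psi_\ell=\phi_\ell-1+2u/3$. Note that $\psi_2\le\psi_1=1-u/3-v$. On vectors with $v=0$, the function $\psi_2$ takes the following values.

| $u=0$ | $u=1$, heavy | $u=1$, not heavy | $u=2$ | $u=3$ |
|---|---|---|---|---|
| $-1$ | $2/3$ | $-1/3$ | $1/3$ | $0$ |

By Lemma 1, every $b$-bounded cube on the labels $J$ has at most one heavy vector, of weight at most $2b$. The values of $1-u/3$ lie in $[0,1]$ and sum to 4, so on such a cube

$$\langle1-u/3\rangle\le5b.\tag{10}$$

Now fix labels of $I$ that currently decide 0 as long as there are any. This discards only nonpositive terms of $\langle\psi_\ell\rangle$, so it is enough to bound the sums over the remaining face. Suppose that $r$ labels of $I$ remain, all deciding 1.

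- *$r\ge2$.* Then $\langle\psi_\ell\rangle\le\langle1-v\rangle\le0$.

- *$r=1$.* Let $i$ be the remaining label of $I$, and let $\rho>0$ be the maximum of $\psi_\ell$ on $y_i=0$. The half $y_i=1$ weighs at least as much as the other half, so $\langle\psi_\ell\rangle\le\sum_{y_i=1}(\rho-u/3)\mu(y)$. This half is a $b$-bounded cube on $J$. For $\psi_1$ we have $\rho=1$, and (10) applies. For $\psi_2$ with $H\cap J=\emptyset$, we have $\rho=1/3$ and $|H|\ge1$, and the first inequality of (9) gives the bound $b/3$. Otherwise $\rho=2/3$ and $|H|\ge2$, and the induction hypothesis in dimension $3<n$ gives the bound $5b/3$.

- *$r=0$.* For $\psi_1$, (10) applies. If $I=\emptyset$, Lemma 1 gives $H=\emptyset$, so $\phi_2\le0$. Otherwise $|H|\ge1$, and there are three possibilities on the remaining cube.
  - If no vector with $u\in\{1,2\}$ is heavy, then $\langle\psi_2\rangle\le b$.
  - If a vector $w$ with $u=2$ is heavy, Lemma 1 gives $\langle\psi_2\rangle\le(2b+\mu(w)-\mu(\bar w))/3\le b$.
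  - If a unit vector $w$ is heavy, then $|H|\ge2$. Let $s\le2b$ be the total weight of its two neighbors with $u=2$. Lemma 1 gives $\langle\psi_2\rangle\le\frac29(6b-s)+\frac13(s+b)\le\frac{17}9b\le2b$. ∎

*Proof of Theorem 4:* Let $b=\max_\pi P(g_\pi)$. For $m=2$, the regret is zero by Lemma 1. We proceed by induction for $m\ge3$. After renaming label values, the all-ones vector is a joint mode, with probability $p$. If some label initially decides 1, fix it. The mode lies in the resulting face, so the best regret is at most $1/2-1/(m-1)$ by induction.

Otherwise all labels decide 0, and $\mathbb E|Y|\le m/2$. Let $\mu$ be obtained from $P$ by setting the weight of the mode to zero. The initial decisions remain valid and the faces $y_i=0$ are unchanged, so $\mu$ is $b$-bounded. Its total weight is $1-p$, and $\langle|y|\rangle\le m/2-mp$. Lemma 2 yields

$$(m-1)p-b\le\frac m2-1,\qquad(m-2)p-(m+2)b\le\frac m2-2.$$

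Adding 4 times the first inequality to $m-2$ times the second gives $m^2(p-b)\le m(m-2)/2$. This is the upper bound.

For the lower bound, let $m\ge3$. Give probability $\frac{m-1}{2m}-\epsilon$ to the all-ones vector, $\frac1{2m}$ to each $e_i$, and $\frac1{2m}+\epsilon$ to the zero vector. Each label is 1 with probability $1/2-\epsilon$, so every chain starts with a 0. Afterwards, the zero vector outweighs each remaining $e_i$. Every order, and hence every ensemble, returns the zero vector, whose regret is $1/2-1/m-2\epsilon$ for small $\epsilon>0$. ∎

## 5 CONCLUSIONS

The worst case of greedy chaining is not caused by an unlucky order. Optimizing a static order, or voting over any number of static orders, leaves the limiting regrets at $1/2$ and $1$, although randomization does reduce the amplification of noise. The decisive change comes from choosing the order per instance. It bounds the Hamming risk by three times the Bayes risk, while the subset 0/1 regret still tends to $1/2$.

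These results concern inference with exact probabilities, and the construction in Theorem 1 needs a very large number of labels. Moreover, Algorithm 1 uses the marginal modes, so it shows what ordering can achieve and is not a cheaper way to compute them. Two quantitative questions remain open: the exact worst-case Hamming regret of dynamic orders, which lies between $1/6$ and $1/4$, and the exact exponent for static orders, which lies between $0.05$ and $0.28$.
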